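# Mask, Train and Unmask: Sharp Train–Test Gaps for One Graph Attention Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** EasyDGL trains graph attention with a random part of each neighbourhood removed, and switches the masking off at test time. We determine how much the masked loss can guarantee about the unmasked loss, for one attention layer, squared loss, and masks drawn independently of the model.

i) If each of $n$ keys is kept independently with probability $q$, the worst ratio of test loss to training loss for $H$ heads with a linear read-out is exactly
$$\frac1q\sum_{j<H}\binom{n-1}{j}\Big(\frac{1-q}{q}\Big)^j,$$
which is $\Theta(n^{H-1})$ for fixed $H$ and $q$. Minimizers of the training risk fail at the same scale.

ii) For the same layers, no masking law that keeps at most $qn$ keys has a ratio below $T_{2H-1}(q^{-1/2})^2$, where $T_m$ is the Chebyshev polynomial. An explicit law attains this value as $n\to\infty$.

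iii) With EasyDGL's intensity modulation and unrestricted weights, the ratio under independent masking is $q^{-n}$. With norm-bounded weights, arbitrary attention logits and a fixed $H\ge2$, a Hölder inequality holds, and its best exponent has order $1/\log n$.

## 1 Introduction

### 1.1 Background and Challenges

Random removal of neighbours regularizes a graph network and lowers its memory cost. It is central to the correlation-adjusted masking (CaM) of EasyDGL, the dynamic graph pipeline of Chen, Geng, Yang, Yang and Yan [1]. Earlier masked models replace a hidden node by a special token [2], [3]. CaM deletes the hidden keys and normalizes the softmax over the rest. For node-level tasks, the trained model is then run on the whole neighbourhood.

That input has almost never been seen in training. If each of $n$ keys survives with probability $q$, all of them survive with probability $q^n$. A change of measure therefore bounds the test loss only by $q^{-n}$ times the training loss. Any better guarantee must come from the structure of attention, which raises three questions.

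■ *Q1: how large can the unmasked loss be when the masked loss is small?*

Chen et al. report that CaM improves traffic forecasting more than special tokens do. They also caution that masking can create a mismatch between training and testing. It is not evident whether deletion has a provable advantage, or how the number of heads affects it.

■ *Q2: how far can a better masking law improve the guarantee?*

EasyDGL uses a single masking rate, chosen by grid search. One could instead vary the rate, fix the number of retained keys, or correlate the deletions. We ask for the best law under a cap on the number of retained keys.

■ *Q3: what does intensity modulation cost?*

The attention-intensity-attention (AIA) layer of [1] multiplies each message by a learned intensity, which is itself computed from the masked neighbourhood. The intensity can therefore react to the mask.

### 1.2 Approach Overview and Contributions

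Our lower bounds use a neighbourhood with one distinguished key, the *hub*. Its share of the attention reveals how many other keys are present, so a layer can tell training from testing. Our upper bounds show that no other neighbourhood is substantially worse. Table 1 collects the results.

**1) Exact Mismatch (Sec. 3).** We compute the worst test-to-training ratio of multi-head attention with a linear read-out, for every exchangeable masking law. We also give data on which a class of frequency $\delta$, with $n^{1-H}\ll\delta\ll1$, makes every near-minimizer of the masked risk fail on the other class.

**2) Optimal Masking (Sec. 4).** For the same layers, we prove a lower bound for all model-independent laws with a key budget. We match it asymptotically with $H$ explicit mask sizes.

**3) Price of Modulation (Sec. 5).** Unrestricted intensities destroy the guarantee, while bounded ones leave a Hölder inequality whose exponent we determine up to a constant. The main tool is a bound on interactions among keys that is uniform in the logits and in $n$.

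**Table 1.** Worst cases for one layer and squared loss. Keys are kept independently with probability $q$ unless stated otherwise. Asymptotics are for fixed $H$ and $q$.

| Layer | Masking | Worst case |
|---|---|---|
| One plain head | Special tokens | ratio $q^{-n}$ |
| One plain head | Removal | ratio $1/q$ |
| $H$ plain heads | Removal | ratio $\Theta(n^{H-1})$, known exactly |
| $H$ plain heads | Best removal law with at most $qn$ keys | ratio $\to T_{2H-1}(q^{-1/2})^2$ |
| One unrestricted AIA head | Removal | ratio $q^{-n}$ |
| $H\ge2$ bounded AIA heads | Removal | Hölder exponent $\Theta(1/\log n)$ |

## 2 Background and Problem Statement

### 2.1 Preliminaries

#### 2.1.1 Attention with Removed Keys

Fix a query with keys $[n]=\{1,\dots,n\}$, where $n\ge2$. Head $h$ gives key $i$ a weight $w_{h,i}>0$, the exponential of its logit, and a real vector $\mathbf v_{h,i}$ as its value. These do not depend on the mask. For a nonempty set $S$ of retained keys, put
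$$W_h(S)=\sum_{i\in S}w_{h,i},\qquad \mathbf s_h(S)=\frac{1}{W_h(S)}\sum_{i\in S}w_{h,i}\mathbf v_{h,i}.$$
A *plain layer* predicts $\hat y(S)=b+\sum_{h=1}^H\mathbf o_h^\top\mathbf s_h(S)$.

#### 2.1.2 Intensity Modulation

In an *AIA layer* [1], key $i$ belongs to a cluster $k_i$, and the output of head $h$ becomes
$$\frac{1}{W_h(S)}\sum_{i\in S}w_{h,i}\,\lambda_{h,k_i}\big(\mathbf s_h(S)\big)\,\mathbf v_{h,i}.\tag{1}$$
Each intensity has its own parameters and takes the form
$$\lambda(\mathbf s)=\operatorname{sp}\big(\mathbf a^\top\sigma(\mathbf U\mathbf s+\mathbf b)+m\big),\qquad \operatorname{sp}(t)=\log(1+e^t).$$
We take $\sigma$ to be the logistic function and set the softplus scale to one. The vector $\mathbf b$ is the elapsed-time term of [1], held fixed for the query. The linear read-out is unchanged.

### 2.2 Problem Formulation and Notations

Throughout, $0<q<1$ and $p=1-q$.

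**Definition 1 (Masking Law).** A masking law $\mu$ is a distribution of the retained set $S\subseteq[n]$, shared by the heads and chosen independently of the layer. It is *exchangeable* if $\mu(S)$ depends only on $|S|$. The law $\mu_u$ keeps each key independently with probability $u$.

**Definition 2 (Losses).** For a label $y\in\mathbb R$, the *residual* is $f(S)=\hat y(S)-y$. Empty neighbourhoods are skipped, so $f(\emptyset)=0$. We set
$$L_{\rm tr}=\mathbf E_{S\sim\mu}f(S)^2,\qquad L_{\rm te}=f([n])^2.$$
Their averages over a data distribution are the risks $R_{\rm tr}$ and $R_{\rm te}$.

**Definition 3 (Mismatch Constant).** $C_H(\mu)$ is the least $C$ such that $L_{\rm te}\le C L_{\rm tr}$ for all plain $H$-head layers and all labels. It is infinite if no such $C$ exists.

Normalized attention weights sum to one, so $b$, $y$ and $\mathbf o_h$ can be absorbed into the values. The residuals of plain layers are thus exactly the sums $\sum_h s_h(S)$ with scalar values.

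This formulation isolates the key-removal part of CaM. The query is the same in training and testing, and the point process regularizer of [1] is not included.

### 2.3 Related Works

#### 2.3.1 Masking and Distribution Shift

Neighbour sampling [4], DropEdge [5] and DropKey [6] also delete inputs during training. DropKey observes that the expected attention output changes at inference, and corrects for this empirically by sampling or fine-tuning. Yehudai et al. [7] show that a change in local graph structure can produce global minima that generalize badly.

The closest inequalities we know are those of Kalavasis, Zadik and Zampetakis [8], who transfer the error of low-degree polynomials without a bounded density ratio. They need continuous distributions or small influences. Here the test law is a point mass, the predictor is not a low-degree polynomial, and the hub has large influence. Izzo, Nichani and Lee [9] bound the training length needed for length generalization, in terms of weight norms and logit margins. To our knowledge, the worst-case mismatch of key removal has not been determined before.

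#### 2.3.2 Proof Techniques

Clearing softmax denominators is used for expressivity lower bounds by Hsu [10], Hsu and Xu [11], and Rajaraman, Sundaram and Tesfaye [12]. Their arguments concern the sign of the output. We also need its magnitude, which we control because deleting keys can only shrink a denominator.

Averaging a polynomial over sets of a given size is the symmetrization of Minsky and Papert [13]. The design in Sec. 4 adapts the extrapolation design of Hoel and Levine [14]. Complex-analytic estimates for undoing random erasures appear in population recovery [15].

## 3 Measuring: Exact Mismatch of Multi-head Attention

### 3.1 From Attention to Polynomials and Back

**Lemma 1 (Polynomial Minorant).** *Let $f$ be the residual of a plain $H$-head layer. There are polynomials $g,\tilde g$ of degree less than $H$, with $g(n)=\tilde g(1)=f([n])$, such that*
$$\mathbf E_{|S|=k}f(S)^2\ge\frac kn\,g(k)^2,\qquad \mathbf E_{\mu_u}f(S)^2\ge u\,\tilde g(u)^2$$
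*for $0\le k\le n$ and $0\le u\le1$. The first expectation is over a uniform $k$-subset.*

*Proof.* Rescale the weights so that $W_h([n])=1$ for every $h$. Put $G=\prod_hW_h$ and $V_h(S)=\sum_{i\in S}w_{h,i}v_{h,i}$. Then
$$Gf=\sum_hV_h\prod_{h'\ne h}W_{h'}.$$
Each summand is a product of $H$ linear forms in the indicators $\mathbf 1\{i\in S\}$. Hence there are coefficients $c_I$ with
$$G(S)f(S)=\sum_{1\le|I|\le H}c_I\,\mathbf 1\{I\subseteq S\}.$$
Let $a_j=\sum_{|I|=j}c_I$ for $1\le j\le\min(H,n)$. With $(x)_j$ the falling factorial, define
$$g(k)=\sum_ja_j\frac{(k-1)_{j-1}}{(n-1)_{j-1}},\qquad \tilde g(u)=\sum_ja_ju^{j-1}.$$
Both $g(n)$ and $\tilde g(1)$ equal $\sum_ja_j=f([n])$. Under the two laws, $\mathbf E[Gf]$ equals $(k/n)g(k)$ and $u\tilde g(u)$, respectively.

Since $0\le W_h\le1$, we have $G^2\le W_1$. The Cauchy–Schwarz inequality gives
$$(\mathbf E[Gf])^2\le\mathbf E[W_1]\,\mathbf E[f^2].$$
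Finally, $\mathbf E[W_1]$ equals $k/n$ and $u$, respectively. The cases $k=0$ and $u=0$ are trivial. ∎

**Lemma 2 (Hub Construction).** *For every key $i$ and every polynomial $g$ of degree less than $H$, the function $S\mapsto\mathbf 1\{i\in S\}\,g(|S|)$ is a pointwise limit of residuals of plain $H$-head layers.*

*Proof.* Fix $B>0$. In head $h$, give key $i$ weight $1+hB$ and value $c_h/(1+hB)$. Give every other key weight $1$ and value $0$. Then
$$f(S)=\mathbf 1\{i\in S\}\sum_{h=1}^H\frac{c_h}{hB+|S|}.$$
By partial fractions, the $c_h$ can be chosen so that
$$f(S)=\mathbf 1\{i\in S\}\,\frac{g(|S|)}{\prod_{h=1}^H\big(1+|S|/(hB)\big)}.$$
Let $B\to\infty$. ∎

### 3.2 The Mismatch Constant

**Theorem 1 (Exact Mismatch).** *Every masking law satisfies*
$$C_H(\mu)\ \ge\ \sup_{\deg g<H,\ g(n)\ne0}\ \frac{g(n)^2}{\mathbf E_\mu\big[\tfrac{|S|}{n}\,g(|S|)^2\big]},\tag{2}$$
*with equality if $\mu$ is exchangeable. In particular,*
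$$C_H(\mu_q)=\frac1q\sum_{j=0}^{H-1}\binom{n-1}{j}\Big(\frac pq\Big)^j.\tag{3}$$

*Proof.* The inequality $L_{\rm te}\le CL_{\rm tr}$ passes to pointwise limits. By Lemma 2 it implies
$$g(n)^2\le C\,\mathbf E\big[\mathbf 1\{i\in S\}g(|S|)^2\big]$$
for every $i$. Averaging over $i$ proves (2). An exchangeable law is a mixture of uniform $k$-subsets, so Lemma 1 gives the reverse inequality.

Under $\mu_q$, the denominator in (2) is $q\,\mathbf E\,g(1+X)^2$. Here $X=x_1+\dots+x_{n-1}$ with independent Bernoulli$(q)$ terms. For $0\le j\le n-1$, consider the normalized Krawtchouk polynomials
$$\varphi_j(X)=\binom{n-1}{j}^{-1/2}\sum_{|I|=j}\ \prod_{i\in I}\frac{x_i-q}{\sqrt{pq}}.$$
They are orthonormal, $\varphi_j$ has degree $j$ in $X$, and $\varphi_j(n-1)^2=\binom{n-1}{j}(p/q)^j$.

Expand $g(1+X)$ in the $\varphi_j$ with $j<\min(H,n)$. By the Cauchy–Schwarz inequality and its equality case, the supremum is $q^{-1}\sum_j\varphi_j(n-1)^2$. This is (3). ∎

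One head loses only a factor $1/q$, whatever the degree of the node. Each further head costs a factor of order $n$, and at $H=n$ the formula reaches the trivial bound $q^{-n}$.

If $|S|$ takes fewer than $H$ nonzero values, all below $n$, then $C_H(\mu)=\infty$: take $g$ vanishing at those values. So sampling a fixed number $k<n$ of neighbours gives no multiplicative guarantee for two heads.

### 3.3 Training Selects the Bad Layers

Theorem 1 shows that bad layers exist. We next show that minimizing the masked risk can force them.

Define a distribution $\mathcal D_{N,\delta}$ as follows. All queries have the same features. Each has one hub and some number of ordinary keys, and a model assigns weights and values according to these two types.

- With probability $\delta$, there are $N$ ordinary keys and the label is $1$.
- With probability $1-\delta$, there are $\mathrm{Bin}(N,q)$ ordinary keys and the label is $0$.

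The constant prediction $0$ has test risk $\delta$.

**Theorem 2 (Failure Threshold).** *Fix $H\ge2$ and $q$, and train plain $H$-head layers with independent masking at retention rate $q$.*

*(a) Let $N\to\infty$, $\delta\to0$ and $\delta N^{H-1}\to\infty$. On $\mathcal D_{N,\delta}$, every sequence of models with $R_{\rm tr}\le\inf R_{\rm tr}+o(\delta)$ has $R_{\rm te}\ge1-o(1)$.*

*(b) On any distribution with at most $N+1$ keys and $\mathbf Ey^2\le\delta$, every model with $R_{\rm tr}\le\inf R_{\rm tr}+\delta$ has $R_{\rm te}=O(\delta N^{H-1})$.*

*Proof.* (a) Let $F(k)$ be the prediction from the hub and $k$ ordinary keys. Without the hub, the prediction is a constant $a$ for all $k\ge1$. With $X_j\sim\mathrm{Bin}(N,q^j)$, we have $R_{\rm tr}=qR_1+pR_0$, where
$$R_1=(1-\delta)\,\mathbf EF(X_2)^2+\delta\,\mathbf E\big(F(X_1)-1\big)^2,$$
$$R_0=(1-\delta)\Pr(X_2\ge1)\,a^2+\delta\Pr(X_1\ge1)\,(a-1)^2.$$
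The minimum of $\alpha a^2+\beta(a-1)^2$ is $\alpha\beta/(\alpha+\beta)$. Thus $R_0\ge\delta-o(\delta)$, uniformly over models.

Now give the hub weight $hN$ in head $h$, and give ordinary keys weight $1$ and value $0$. By partial fractions, suitable hub values yield $a=0$ and $F(k)=\Gamma(k/N)$, where
$$\Gamma(u)=c\,\frac{(u-q^2)^{H-1}}{\prod_{h=1}^H(h+u)}$$
and $c$ is fixed by $\Gamma(q)=1$. Integrating Hoeffding's inequality gives, for $X\sim\mathrm{Bin}(N,u)$ and integers $D\ge1$,
$$\mathbf E|X/N-u|^{2D}\le 2\,D!\,(2N)^{-D}.\tag{4}$$
Since $\Gamma$ is Lipschitz on $[0,1]$, this model has
$$R_1=O(N^{1-H})+O(\delta/N)=o(\delta),\qquad R_0\le\delta.$$

It follows that every near-minimizer has $R_1=o(\delta)$, and hence $\mathbf E(F(X_1)-1)^2\to0$. At test time, a query with label $0$ has $X_1$ ordinary keys. Therefore $R_{\rm te}\ge(1-\delta)\,\mathbf EF(X_1)^2\to1$.

(b) Comparison with the zero predictor gives $R_{\rm tr}\le2\delta$. Apply (3) to each example. The right side of (3) is nondecreasing in $n$, and a single key has ratio $1/q$. ∎

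For example, take $\delta=N^{-1/2}$. By the argument for (b), near-minimizers with one head have test risk at most $2\delta/q\to0$. With two heads, their test risk is at least $1-o(1)$. The competing model in the proof needs only bounded values and logits of size $O(\log N)$.

## 4 Designing: The Best Masking Law under a Key Budget

Showing the full neighbourhood with probability $\alpha$ gives ratio at most $1/\alpha$ for any model, but forfeits the saving in peak memory. We therefore consider laws with $|S|\le qn$.

### 4.1 The Chebyshev Masking Rates

Let $T_m(\cos\theta)=\cos m\theta$, and put
$$\tau_H(q)=T_{2H-1}(q^{-1/2})^2,\qquad u_j=q\cos^2\frac{j\pi}{2H-1}\quad(0\le j<H).$$
Then $q=u_0>\dots>u_{H-1}>0$. Let $\ell_j$ be the Lagrange basis polynomials for these nodes, and set
$$Z=\sum_j\frac{|\ell_j(1)|}{\sqrt{u_j}},\qquad \pi_j=\frac{|\ell_j(1)|}{Z\sqrt{u_j}}.$$

### 4.2 Optimality

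**Theorem 3 (Optimal Masking).** *Fix $H$ and $q$.*

*(a) Every masking law with $|S|\le qn$ almost surely, exchangeable or not, has $C_H(\mu)\ge\tau_H(q)$.*

*(b) Draw $j$ with probability $\pi_j$ and keep a uniform set of $\lfloor u_jn\rfloor$ keys. This law respects the budget, and its mismatch constant tends to $\tau_H(q)$ as $n\to\infty$.*

*(c) The mixture $\sum_j\pi_j\mu_{u_j}$ of independent masks, whose retention rates are at most $q$, has mismatch constant at most $\tau_H(q)$ for every $n$.*

*Proof.* Since $T_{2H-1}$ is odd,
$$g_*(u)=T_{2H-1}\big(\sqrt{u/q}\big)\big/\sqrt u$$
is a polynomial of degree $H-1$. It satisfies $ug_*(u)^2\le1$ on $[0,q]$ and $g_*(1)^2=\tau_H(q)$. Taking $g(k)=g_*(k/n)$ in (2) proves (a).

Next, $g_*(u_j)=(-1)^j/\sqrt{u_j}$, and $\ell_j(1)$ has sign $(-1)^j$. Lagrange interpolation gives $Z=g_*(1)$. For any polynomial $g$ of degree less than $H$, interpolation and the Cauchy–Schwarz inequality give
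$$g(1)^2\le\Big(\sum_j\frac{\ell_j(1)^2}{\pi_ju_j}\Big)\sum_j\pi_ju_j\,g(u_j)^2.\tag{5}$$
The first factor is $Z^2=\tau_H(q)$. Applying (5) to the polynomial $\tilde g$ of Lemma 1 proves (c).

For (b), use (5) with the same $\pi_j$ and the nodes $\lfloor u_jn\rfloor/n$, which are distinct and positive for large $n$. Apply it to $u\mapsto g(nu)$, with $g$ from Lemma 1. The first factor tends to $\tau_H(q)$ by continuity, and (a) gives the matching lower bound. ∎

Explicitly,
$$\tau_H(q)=\cosh^2\big((2H-1)\operatorname{arcosh}q^{-1/2}\big).$$
A better law can remove the dependence on the node degree. Under the budget, exponential dependence on the number of heads is unavoidable.

## 5 Modulating: The Price of Learned Intensities

### 5.1 When Only the Trivial Bound Holds

For any nonnegative loss, the test-to-training ratio is at most $1/\mu([n])$. Three small changes to the setting make this bound exact.

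**Proposition 1.** *For every masking law, the worst ratio equals $1/\mu([n])$, read as $\infty$ if $\mu([n])=0$, in each of these cases:*

1. *one plain head, when masked keys are replaced by a shared special token;*
2. *one AIA head with one hidden unit and unrestricted weights;*
3. *two plain heads with the logistic loss.*

*Proof.* In each case a parameter $t$ tends to infinity.

1) Give real keys weight $1$ and value $1$, and give the token weight $t$ and value $0$. With $y=0$,
$$f(S)=\frac{|S|}{|S|+t(n-|S|)}\longrightarrow\mathbf 1\{S=[n]\}.$$

2) Use equal weights, value $1$ on key $1$ and value $0$ elsewhere. Then $s(S)=\mathbf 1\{1\in S\}/|S|$. Fix $\theta\in(1/n,1/(n-1))$ and take $\lambda(s)=\operatorname{sp}\big(-t\,\sigma(t(s-\theta))\big)$. With $y=0$,
$$f=s\lambda(s)\longrightarrow\frac{\log2}{n}\,\mathbf 1\{S=[n]\}.$$

3) By Lemma 2, two heads and a bias can approximate
$$1+\mathbf 1\{1\in S\}\big(n-\tfrac32-|S|\big).$$
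So some prediction $\hat y$ is negative on $[n]$ and positive on every other nonempty set. The loss $\log(1+e^{-t\hat y})$ tends to infinity on $[n]$ and to zero elsewhere. ∎

Case 1 and Theorem 1 give a worst-case justification for CaM's deletion of keys. With one head and independent masking, deletion lowers the ratio from $q^{-n}$ to $1/q$. Case 2 shows that the intensity can undo this gain unless its weights are controlled.

### 5.2 Bounded Intensities

Call an AIA layer *bounded* if each of the following is at most one:

- the Euclidean norms of all values, all $\mathbf o_h$ and all rows of each $\mathbf U$;
- each $\|\mathbf a\|_1$ and each $|m|$;
- $|b-y|$.

The logits, the vectors $\mathbf b$, the widths and the number of clusters remain unrestricted.

**Definition 4 (Analytic Layer).** Fix a norm on the complexified value space, with all values of norm at most one. Let $\Omega_\eta$ be the set of complex vectors at distance less than $\eta$ from the real unit ball. A layer is *$(\eta,M)$-analytic* if
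$$f(S)=\Phi\big(\mathbf s_1(S),\dots,\mathbf s_H(S)\big)\qquad(S\ne\emptyset),$$
where $\Phi$ is holomorphic on $\Omega_\eta^H$ and $|\Phi|\le M$ there.

**Proposition 2.** *Every bounded $H$-head AIA layer is $(1/2,\,5H+1)$-analytic.*

*Proof.* Enlarge the value space to one block per cluster, and put each value in the block of its cluster. Use the norm $\sum_k\|\mathbf z^{(k)}\|_2$. If $\mathbf z$ is the enlarged attention average, then (1) equals $\sum_k\lambda_{h,k}(\mathbf s)\mathbf z^{(k)}$, where $\mathbf s=\sum_k\mathbf z^{(k)}$.

For $\mathbf z\in\Omega_{1/2}$, each entry of $\mathbf U\mathbf s+\mathbf b$ lies in the strip $|\operatorname{Im}\zeta|<1/2$. In this strip $|\sigma|\le1$ and $|\sigma'(\zeta)|=|\sigma(\zeta)\sigma(-\zeta)|\le1$, so $|\operatorname{Im}\sigma|<1/2$.

The argument of $\operatorname{sp}$ therefore lies in the same strip and has modulus at most $2$. Since $\operatorname{sp}'=\sigma$, each intensity is holomorphic with modulus at most $\log2+2<3$. Each head contributes at most $3\cdot\frac32<5$ to $|\Phi|$. ∎

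### 5.3 The Sharp Order of the Hölder Exponent

**Theorem 4 (Hölder Stability).** *There are $c\in(0,1/2]$ and $C$, depending only on $H$, $\eta$ and $q$, such that every $(\eta,M)$-analytic $H$-head layer satisfies the following.*

*(a) Under $\mu_q$,*
$$L_{\rm te}/M^2\le4\,\big(L_{\rm tr}/M^2\big)^{c/\log n}.$$

*(b) If $u$ is uniform on $[q/2,q]$ and $S\sim\mu_u$, then*
$$L_{\rm te}/M^2\le C\,\big(L_{\rm tr}/M^2\big)^{c}.$$

Both right sides are concave in $L_{\rm tr}$, so the bounds also hold for risks on data with at most $n$ keys.

**Theorem 5 (Matching Construction).** *Let $\kappa=(p/15000)^2$. For all integers $n\ge2$ and $D\ge1$, there is a bounded two-head AIA layer, with one cluster and $D+1$ hidden units per head, such that under $\mu_q$*
$$L_{\rm te}\ge\kappa^D,\qquad L_{\rm tr}\le(D/n)^D.$$

The proofs are in Appendices A and B. Already $D=1$ shows that the exponent in Theorem 4(a) cannot exceed order $1/\log n$ with a prefactor independent of $n$. Larger $D$ gives sharpness over a range of accuracies.

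**Corollary 1.** *Fix $H\ge2$ and $q$. Let $\varepsilon_n(\delta)$ be the infimum of $L_{\rm tr}$ under $\mu_q$, over bounded $H$-head AIA layers with $L_{\rm te}\ge\delta$. Uniformly for $e^{-\sqrt n}\le\delta\le\kappa$,*
$$\log\frac1{\varepsilon_n(\delta)}=\Theta\Big(\log n\cdot\log\frac1\delta\Big).$$

*Proof.* Proposition 2 and Theorem 4(a) give the upper bound. For the lower bound, take $D=\lfloor\log\delta/\log\kappa\rfloor$ in Theorem 5. Then $1\le D\le\sqrt n$, so $L_{\rm te}\ge\delta$ and $L_{\rm tr}\le n^{-D/2}$. ∎

## 6 Examples and Discussion

**The settings of EasyDGL.** The implementation in [1] uses $q=0.8$ with two or eight heads. For two plain heads, (3) equals $5(n+3)/16$.

Theorem 3 suggests retention rate $0.8$ with probability $2/3$ and retention rate $0.2$ with probability $1/3$. This mixture has ratio at most $5$ for every $n$, and keeps $60\%$ of the keys on average.

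For eight plain heads, every law that keeps at most $80\%$ of the keys has ratio at least $\tau_8(0.8)=465125$.

**Scope.** These are worst-case results, and they do not contradict the benchmark gains in [1]. The networks used there have several layers, so their later keys and values depend on the mask. Our upper bounds do not cover that dependence. We also do not treat masks that adapt to the model, or reweighting of the retained keys. The constant $c$ in Theorem 4 is not optimized, and our proof makes it exponentially small in $H$.

## 7 Conclusion

For one plain attention layer with squared loss, key removal has an exactly computable worst-case mismatch. With a single masking rate, it grows as $n^{H-1}$. Mixing $H$ rates removes the dependence on $n$, but no model-independent law that keeps at most a fixed fraction $q<1$ of the keys avoids exponential growth in $H$. Bounded intensities weaken the single-rate guarantee to a Hölder exponent of order $1/\log n$, and unrestricted intensities leave only the trivial bound. Upper bounds for stacked norm-bounded layers remain open.

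## Appendix A: Proof of Theorem 4

### A.1 Preliminaries and Existing Results

We use two classical facts about a polynomial $F$ (see [16]).

**Three-circles theorem.** Let $0<r<r'<\rho$ and $\varepsilon\le1$. If $|F|\le1$ on a disc of radius $\rho$ and $|F|\le\varepsilon$ on the concentric disc of radius $r$, then
$$|F|\le\varepsilon^{\log(\rho/r')/\log(\rho/r)}$$
on the concentric disc of radius $r'$.

**Two-constants theorem.** Let $\Omega\subset\mathbb C$ be a bounded convex domain, $J\subset\Omega$ a nondegenerate closed segment, and $z\in\Omega\setminus J$. There is $\omega=\omega(\Omega,J,z)\in(0,1)$ such that
$$|F(z)|\le\big(\max_J|F|\big)^\omega\big(\sup_\Omega|F|\big)^{1-\omega}.$$

The remaining ingredient is the following lemma, proved in Sec. A.3. For $I\subseteq S$, define
$$\Delta_If(S)=\sum_{R\subseteq I}(-1)^{|R|}f(S\setminus R).$$

**Lemma 3 (Interaction Bound).** *Let $A=eH(4+2/\eta)$. For every $(\eta,M)$-analytic $H$-head layer, every $S$ and every $j\ge0$,*
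$$\sum_{I\subseteq S,\ |I|=j}|\Delta_If(S)|\le MA^j.$$

### A.2 Proof of Theorem 4

Rescale so that $M=1$. Consider the polynomial
$$F(z)=\sum_{S\subseteq[n]}z^{|S|}(1-z)^{n-|S|}f(S).$$
For $u\in[0,1]$ it equals $\mathbf E_{\mu_u}f$, and $F(1)^2=L_{\rm te}$.

Deleting each key of $S\sim\mu_u$ with probability $t$ produces the law $\mu_{u(1-t)}$. Expanding in $t$ gives
$$F(u(1-t))=\mathbf E_{S\sim\mu_u}\sum_{I\subseteq S}(-t)^{|I|}\Delta_If(S).$$
Both sides are polynomials in $t$, so the identity holds for complex $t$. By Lemma 3, its modulus is at most $2$ when $|t|\le1/(2A)$. With $\rho=q/(4A)$, we obtain
$$|F(z)|\le2\quad\text{whenever }\operatorname{dist}(z,[q/2,1])\le\rho.\tag{6}$$

*(a)* Put $\varepsilon=\sqrt{L_{\rm tr}}\le1$. The Cauchy–Schwarz inequality under $\mu_q$ gives
$$|F(z)|^2\le\varepsilon^2\Big(\frac{|z|^2}{q}+\frac{|1-z|^2}{p}\Big)^n=\varepsilon^2\Big(1+\frac{|z-q|^2}{pq}\Big)^n.$$
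Hence $|F/2|\le\varepsilon$ on the disc about $q$ of radius $r=\min\{\sqrt{pq/n},\,\rho/4\}$. By (6) and the three-circles theorem, $|F/2|\le\varepsilon^\theta$ on the disc about $q$ of radius $\rho/2$, where
$$\theta=\frac{\log2}{\log(\rho/r)}.$$

Move the centre towards $1$ by at most $\rho/4$. The previous bound holds on the disc of radius $\rho/4$ about the new centre. The three-circles theorem with radii $\rho/4$, $\rho/2$, $\rho$ restores the radius $\rho/2$ and halves the exponent.

After $k=\lceil4p/\rho\rceil$ steps the centre is $1$, so
$$|F(1)|\le2\,\varepsilon^{\theta2^{-k}}.$$
The number $k$ does not depend on $n$, and $\log(\rho/r)=O(\log n)$. This proves (a).

*(b)* Let $J=[q/2,q]$ and $m=\max_J|F|\le1$. Jensen's inequality gives $\int_JF^2\le(q/2)L_{\rm tr}$.

By (6) and Cauchy's estimate, $|F'|\le2/\rho$ on $J$. So $|F|\ge m/2$ on a subinterval of $J$ of length $m\rho/4$. Therefore
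$$m^3\le\frac{8q}{\rho}L_{\rm tr}=32A\,L_{\rm tr}.$$
Apply the two-constants theorem at $z=1$, with $\Omega$ the open $\rho$-neighbourhood of $[q/2,1]$. It gives $L_{\rm te}\le4(32A\,L_{\rm tr})^{2\omega/3}$, where $\omega$ depends only on $q$ and $A$. ∎

### A.3 Proof of Lemma 3

The case $j=0$ is immediate. If $|S|\le j$, the sum has at most one term, which is at most $2^jM$. Assume from now on that $1\le j<|S|$.

*Heavy keys.* Let $B_h$ consist of $j$ keys of $S$ with the largest weights in head $h$. Put $B=\bigcup_hB_h$ and $Z_h=W_h(S\setminus B_h)>0$. Then $|B|\le Hj$, and
$$W_h(S\setminus I)\ge Z_h\quad\text{whenever }I\subseteq S,\ |I|=j.\tag{7}$$
For $i\in S\setminus B$, let $\alpha_i=\sum_hw_{h,i}/Z_h$. Since $S\setminus B\subseteq S\setminus B_h$, we have $\sum_{i\in S\setminus B}\alpha_i\le H$.

*Derivatives in the other keys.* Extend the layer to vectors $x\in\mathbb C^S$ by replacing each weight $w_{h,i}$ with $x_iw_{h,i}$. Fix $I\subseteq S$ with $|I|=j$, and put $I'=I\setminus B$ and $\xi=\eta/(2+2\eta)$.

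Let $x\in[0,1]^S$ equal $1$ outside $I$. Let $z$ be a complex vector supported on $I'$, with $|z_i|\le\xi/(j\alpha_i)$. From $w_{h,i}\le\alpha_iZ_h$ and (7),
$$\sum_i|z_i|w_{h,i}\le\xi Z_h\le\xi W_h(x).$$
Thus $|W_h(x+z)|\ge(1-\xi)W_h(x)>0$. The vector $\mathbf s_h(x)$ lies in the real unit ball, and
$$\|\mathbf s_h(x+z)-\mathbf s_h(x)\|=\frac{\big\|\sum_iz_iw_{h,i}(\mathbf v_{h,i}-\mathbf s_h(x))\big\|}{|W_h(x+z)|}\le\frac{2\xi}{1-\xi}<\eta.$$
So $z\mapsto f(x+z)$ is holomorphic and bounded by $M$ on this polydisc. Cauchy's estimate for the mixed derivative gives
$$|\partial_{I'}f(x)|\le M\prod_{i\in I'}\frac{j\alpha_i}{\xi}.$$

*Summation.* The mixed difference in the coordinates $I'$ is the integral of this derivative over $[0,1]^{I'}$. Each further difference, in a coordinate of $I\cap B$, costs a factor of at most $2$. Hence
$$|\Delta_If(S)|\le M\prod_{i\in I}\gamma_i,$$
where $\gamma_i=2$ on $B$ and $\gamma_i=j\alpha_i/\xi$ on $S\setminus B$.

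Finally, $\sum_i\gamma_i\le Hj(2+1/\xi)=Hj(4+2/\eta)$. Using $j!\ge(j/e)^j$,
$$\sum_{|I|=j}\ \prod_{i\in I}\gamma_i\le\frac{(\sum_i\gamma_i)^j}{j!}\le A^j.\qquad∎$$

## Appendix B: Proof of Theorem 5

*The attention.* Put $N=n-1$. In both heads, give the hub weight $N$ and scalar value $1$. Give the other keys weight $1$ and value $0$.

If the hub is removed, then $s=0$. Otherwise $s=1/(1+X/N)$ with $X\sim\mathrm{Bin}(N,q)$. The full neighbourhood gives $s=1/2$. Write $s_q=1/(1+q)$.

*The intensity.* Let $\beta_k=1+k/D$ for $0\le k\le D$, and define
$$\psi(s)=28^{-D}\,\frac{e^s\,(e^s-e^{s_q})^D}{\prod_{k=0}^D(e^s+\beta_k)}.$$
Since $\sigma(s-\log\beta)=e^s/(e^s+\beta)$, partial fractions in $e^s$ give
$$\psi(s)=\sum_{k=0}^Da_k\,\sigma(s-\log\beta_k),\qquad |a_k|=28^{-D}\,\frac{(\beta_k+e^{s_q})^D D^D}{k!\,(D-k)!}.$$
We have $\beta_k+e^{s_q}<5$, so
$$\sum_k|a_k|\le\Big(\frac{10}{28}\Big)^D\frac{D^D}{D!}\le\Big(\frac{10e}{28}\Big)^D<1.$$

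Give the first head intensity $\operatorname{sp}(\psi(s))$ and read-out weight $1$. Give the second head intensity $\operatorname{sp}(0)$ and read-out weight $-1$. With $b=y=0$, this is a bounded AIA layer with residual
$$f=s\,\big(\operatorname{sp}(\psi(s))-\operatorname{sp}(0)\big).$$
Because $|\psi|\le1$ and $1/4\le\operatorname{sp}'\le1$ on $[-1,1]$,
$$\tfrac14\,s\,|\psi(s)|\le|f|\le s\,|\psi(s)|.\tag{8}$$

*Training loss.* The residual vanishes when the hub is removed. Otherwise $s,s_q\in[1/2,1]$ and $|s-s_q|\le|X/N-q|$. By (8),
$$|f|\le(e/28)^D\,|X/N-q|^D.$$
Using (4) and $2N\ge n$,
$$L_{\rm tr}\le(e/28)^{2D}\cdot2\,D!\,n^{-D}\le(D/n)^D.$$

*Test loss.* We have $e^{s_q}-e^{1/2}\ge s_q-\frac12\ge p/4$ and $e^{1/2}+\beta_k<4$. By (8),
$$|f([n])|\ge\frac18\cdot28^{-D}\,\frac{(p/4)^D}{4^{D+1}}=\frac1{32}\Big(\frac p{448}\Big)^D\ge\Big(\frac p{15000}\Big)^D.$$
Squaring gives $L_{\rm te}\ge\kappa^D$. ∎
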